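# Square-Root and Cube-Root Laws for Distributed Link Scheduling in Two-Dimensional Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines the worst-case order of the throughput lost to distributed scheduling in two-dimensional wireless networks, when channels vary and control signals take slots away from data. Each node's channel state changes with probability at most $\mu$ per slot. Interference is arbitrary but of bounded range, and control packets are small. Control links are static, the nodes know the topology and share a clock and a random seed, and local computation is free.

On networks with a grid backbone, the optimal worst-case loss per link is $\Theta(\mu^{1/2})$. Protocols that confine all signalling to network-wide control phases have optimal worst-case loss $\Theta(\mu^{1/3})$. For both kinds of protocol we find the order of the whole tradeoff between overhead and loss. The lower bounds already hold under primary interference with independent ON/OFF links.

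Without a backbone, loss $\mu^{1/3}$, up to logarithmic factors, is attainable on every network of quadratic growth. No protocol with small control packets does better on a certain multichannel network with correlated fading. None of the bounds depends on network size.

## 1. INTRODUCTION

This paper asks how much capacity a wireless network must give up in order to schedule itself. We first explain where the question comes from, and then describe the answer.

Sanghavi, Bui and Srikant [1] argued that a wireless scheduler should be charged for its control signals, because these occupy the channel being scheduled. They divided each cycle into a control part and a data part. Under primary interference, they showed that a control part of $4k+2$ round trips secures a fraction $k/(k+2)$ of capacity in the data part. They left two questions open: how to choose $k$ when mobility limits the length of a cycle, and how to treat more general interference.

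The first question decides what control really costs. With static channels, cycles can be made so long that any overhead becomes negligible. With changing channels, a long cycle makes the schedule stale, a short control part makes it short-sighted, and a long control part wastes slots. It is also unclear whether dividing the cycle into two parts is the right design at all.

We measure variation by the probability $\mu$ that a node's channel state changes in one slot, a slot being one round trip between neighbors. The *loss* of a protocol is the throughput per link that it gives up, overhead included, relative to a central scheduler with free and instantaneous information. A protocol is *framed* if all signalling takes place in network-wide control slots, as in [1]. In the model of Section 3, which has static control links, bounded-range interference and free local computation, the optimal worst-case loss is as follows.

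| Networks | Framed protocols | All protocols |
|---|---|---|
| With a grid backbone | $\Theta(\mu^{1/3})$ | $\Theta(\mu^{1/2})$ |
| Of quadratic growth | $\mu^{1/3}$, up to logarithms | $\mu^{1/3}$, up to logarithms |

The second row covers every connected planar deployment with bounded node density and bounded link length. The lower bound in its last entry uses correlated fading and a number of frequency channels polynomial in $1/\mu$.

Three conclusions follow for these networks.

*(i)* Within the architecture of [1], a control part of order $\mu^{-1/3}$ slots in a cycle of order $\mu^{-2/3}$ slots attains the best worst-case order.

*(ii)* When there is a backbone, the architecture itself is suboptimal. Overhead $h$ buys a loss of order $\sqrt{\mu/h}$ in a framed protocol. It buys a loss of order $\mu/h$, down to $\sqrt\mu$, if nodes keep sending data while control signals travel elsewhere.

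*(iii)* A single bottleneck link can remove this advantage.

All the upper bounds come from one algorithm. It divides the network into nested clusters. Only changes of channel state travel up the hierarchy, and only decisions on cluster boundaries travel down. Channels may be arbitrarily correlated across nodes, so a burst of changes can leave a cluster's leader badly out of date. The main step of the analysis shows that a burst costs only the perimeter of the region it hits.

Section 2 reviews earlier work and Section 3 gives the model. Sections 4 and 5 present and analyze the algorithm, Section 6 states the lower bounds, and Section 7 concludes. The longer proofs are in the appendices.

## 2. BACKGROUND AND EXISTING WORK

Maximum-weight scheduling achieves the capacity region for static channels [2] and for time-varying ones [3], given free central information. For static channels it is enough to improve the previous schedule occasionally. This idea is due to Tassiulas [4] and underlies [1]. Yi, Proutière and Chiang [5] studied the resulting tradeoffs among throughput, delay and complexity. Adaptive CSMA [6, 7] achieves the whole static region with very little signalling.

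These methods need the best schedule to stay fixed while they search for it. Yun, Shin and Yi [8] analyze CSMA over time-varying channels, with guarantees that depend on how fast backoff is relative to the channel. Joo et al. [9] guarantee a fraction of capacity under fading by a distributed greedy method. Ying and Shakkottai [10] characterize the throughput region for given information delays, and Johnston and Modiano [11] study where to place a controller whose information is delayed. Lin et al. [12] track a changing optimum over a network, assuming strong convexity.

Lower bounds on protocol overhead go back to Gallager [13]. Andrews et al. [14] identify overhead as a main obstacle to a capacity theory of mobile networks, and Ren, Torabi and Walsh [15] give a general formulation of the tradeoff between control rate and performance. We know of no earlier matching upper and lower bounds, uniform in network size, on the net cost of distributed scheduling as a function of channel speed.

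The closest algorithms are the graph-partitioning schedulers of Jung and Shah [16] and Sarkar and Ray [17]. A direct adaptation to our setting would collect the state of a $k\times k$ cluster afresh in each cycle of $T$ slots. Its loss bound is $1/k+k^2/T+\mu T$, which is at best of order $\mu^{1/4}$.

We borrow several tools: randomly shifted quadtrees [18], optimization across separators [19], hierarchical clustering of control [20], exponential-shift partitions [21], and randomized Hadamard transforms [22]. One lower bound uses a parity obstruction of the kind familiar from Linial [23]. The other uses the communication complexity of set disjointness [24].

## 3. PRELIMINARIES

The network is a connected graph $G=(V,E)$ with at least two nodes. It has *quadratic growth*: a ball of radius $d\ge1$ contains at most $gd^2$ nodes.

We say that $G$ has a *grid backbone* if $V$ can be partitioned into an $n\times n$ array of nonempty cells such that:

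- each cell has at most $g$ nodes;
- neighbors lie in the same or adjacent cells, diagonals included;
- nodes in the same or adjacent cells are at most $g$ hops apart.

**Channels and interference.** In slot $t$, node $v$ observes a channel state $s_t(v)$ and may take an action $x_t(v)$, such as a choice of partner, power or frequency. States and actions are $B$-bit strings. Each link $e$ is owned by one of its ends, and $N(e)$ is the ball of radius $\rho\ge1$ around the owner. The rate $r_e(s,x)\in[0,1]$ is an arbitrary function of the states and actions in $N(e)$. Under primary interference, an action names a neighbor, and a link has positive rate only if its ends name each other.

The vector $s_t$ is a stationary, irreducible and aperiodic finite Markov chain with
$$P[s_{t+1}(v)\ne s_t(v)]\le\mu\qquad\text{for every }v .$$
No independence across nodes is assumed. Let $\tau$ be a time such that, from any initial state, the chain can be coupled to a stationary copy $s'_t$ with $P[s_t(v)\neq s'_t(v)]\le\mu$ for all $v$ and all $t\ge\tau$. Such a $\tau$ always exists. If the nodes' chains are independent, the largest single-node mixing time will do.

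Throughout, $\mu$ is small, and the constants in upper bounds depend only on $g$ and $\rho$.

**Control.** In each slot a node is in *data mode* or in *control mode*. Link $e$ receives service $r_t(e)=r_e(s_t,x_t)$ if all of $N(e)$ is in data mode, and no service otherwise. Two neighbors in control mode can exchange one *word* of $O(B\log(1/\mu))$ bits, provided that all other nodes within distance $\rho$ of either are in control mode and silent.

A node sees its own state and the arrivals at its own links. It learns everything else, including the service those links have received, only in control mode. Thus feedback used for scheduling counts as control. Otherwise signalling could be hidden in data transmissions, and overhead would have no meaning. The nodes know $G$, the rate functions and $\mu$, and they share a clock and a random seed.

A protocol has *overhead* $h$ if each node's long-run expected fraction of slots in control mode is at most $h$. It is *framed* if all nodes are in control mode on a fixed periodic set of slots, and in data mode at all other times.

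**Queues.** Arrivals $A_t\in[0,1]^E$ are i.i.d. over time and independent of the channels. Queues start empty and obey
$$q_{t+1}=(q_t-r_t)_++A_t .$$
Write $|q|=\sum_e q(e)$. The queues are *stable* if the time averages of $E|q_t|$ are bounded.

The capacity region $\mathcal C$ is the set of nonnegative vectors dominated by $E[r(s_t,x)]$ for some randomized choice of $x$ as a function of $s_t$; see [3]. A protocol has *loss* $\epsilon$ if it stabilizes the arrival rates $(a-\epsilon\mathbf 1)_+$ for every $a\in\mathcal C$.

If $c\mathbf 1\in\mathcal C$, convexity shows that such a protocol achieves $(1-\epsilon/c)\,\mathcal C$. Under primary interference $c$ is a constant whenever the links' mean channel rates are bounded below.

## 4. THE ALGORITHM

We begin with the structure on which the algorithm runs. A *hierarchy* is a sequence of nested partitions $\mathcal P_0,\dots,\mathcal P_J$ of $V$, where $\mathcal P_0$ consists of single nodes. Members of $\mathcal P_j$ are *clusters of level $j$*, and the clusters of level $j-1$ inside one are its *children*.

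Each cluster has a *leader*, and a single node leads itself. Each cluster of positive level also has a tree in $G$, rooted at its leader and containing the leaders of its children.

The *boundary* $\partial C$ consists of the nodes of $C$ within distance $2\rho$ of a node outside $C$. Let $D_j$ be the union of the boundaries at level $j$. Then $V=D_0\supseteq D_1\supseteq\dots\supseteq D_J$.

Let $k\geq2$ be a power of two and $\Lambda$ a positive integer. A random hierarchy with $2^J\le4k$ is a *$k$-hierarchy of quality $\Lambda$* if the following hold.

- **(H1)** For each node $v$, $P[v\in D_j]\le\Lambda2^{-j}$ for $j<J$, and $P[v\in D_J]\le\Lambda/k$.
- **(H2)** A cluster of level $j\ge1$ has at most $\Lambda4^j$ nodes, at most $\Lambda2^j$ children, and a tree of depth at most $\Lambda2^j$. A node lies on at most $\Lambda$ trees of each level.
- **(H3)** There are numbers $n_j$ with $\sum_jn_j\le\Lambda k$ such that $|(C\cap D_{j-1})\setminus D_J|\le n_j$ for every $C\in\mathcal P_j$, $j\ge1$.

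It is *thin* if, in addition, $n_j\le\Lambda2^j$, each cluster has at most $\Lambda$ children, and each node lies on a tree of level $j$ with probability at most $\Lambda2^{-j}$.

**Example 1: A Square Cluster**

The following informal count motivates the design. Consider a $k\times k$ grid, divided recursively into quarters, with a cycle of about $k$ slots and $\mu=1/k^2$.

The state of the square has $k^2$ entries, too many to collect in one cycle. However, only about $k$ entries change per cycle, and the leader has time to receive these. The new schedule also has $k^2$ entries. However, the leader need only announce the $O(k)$ actions along the cross that separates the quarters. The quarters are then independent problems, whose leaders already hold the relevant states.

At level $j$, about $2^j$ actions travel $2^j$ hops in a square of $4^j$ nodes. This is one action per node per level, or $O(1)$ words per node over all levels. ■

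For weights $w\ge0$, define
$$F(s,x)=\sum_e w_e\,r_e(s,x),\qquad F_C(s,x)=\sum_{e:\,N(e)\subseteq C}w_e\,r_e(s,x),$$
and $\mathrm{OPT}_w(s)=\max_xF(s,x)$. The *quota* of a cluster $C$ of level $j$ is
$$\kappa(C)=\left\lceil |C|\sqrt{k/8^{j}}\,\right\rceil .$$

Time is divided into *epochs*. An epoch consists of a set-up of $S$ slots followed by $\lceil (S+T)/(\mu T)\rceil$ cycles of $T$ slots. Its length $U$ therefore satisfies $S+T\le\mu U$.

### Algorithm Description

1. **Set-up:** A fresh hierarchy is drawn from the common seed. The weights $w_e$ for the epoch are the integer parts of the queue lengths at its start. Each node sends its state at that time, and the changes in its weights since the previous epoch, to all nodes within distance $8\Lambda k$. Each leader now knows the weights in its cluster and has a *table* of the states there.

Steps 2 to 5 are repeated in every cycle.

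2. **Snapshot:** Each node enters its current state in its own table.

3. **Reporting:** For $j=0,\dots,J-1$ in turn, the leader of each $C\in\mathcal P_j$ finds the entries of its table that differ from its parent's copy. If there are at most $\kappa(C)$, it sends them all. Otherwise it sends $\kappa(C)$ of them, and $C$ is called *late* in this cycle.

4. **Deciding:** Nodes in $D_J$ are given a fixed default action. For $j=J,\dots,1$ in turn, the leader of each $C\in\mathcal P_j$ maximizes $F_C(\hat s,\cdot)$, where $\hat s$ is its table, subject to the actions already fixed on $\partial C$. It fixes the maximizing actions on $C\cap D_{j-1}$ only, and sends those outside $D_J$ down its tree.

5. **Switching:** Each node uses its new action whenever it is in data mode during the next cycle.

### Discussion

It remains to say when each word is sent. Color the links with $O(1)$ colors so that links of one color are more than $2\rho$ apart. A *round* gives one slot to each color. Any set of links can carry one word each in a round, provided that the nodes within distance $\rho$ know in advance to be silent. A *step* is $\Lambda$ rounds, so all trees of one level can use each of their links once per step.

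To send $m$ words down a tree of level $j$, let word $p$ cross from depth $d-1$ to depth $d$ in step $p+d$. To collect $m$ numbered words, let word $p$ cross from depth $d$ to depth $d-1$ in step $p+\Lambda2^j-d$. In both cases a link is used only within a window of $m$ steps determined by its depth.

In Step 4 the number of words is known in advance, and we pack $\log_2k$ actions into each word. In Step 3 it is not known. The parent therefore first collects one count from each child and sends the list of counts down the tree, which numbers the words. The total is then passed to all nodes within distance $\rho$ of the tree, in $O(1)$ steps. These preliminary transmissions occur at predetermined times.

By (H2), the quotas of the children of a level-$j$ cluster sum to $O(\Lambda2^j+\Lambda\sqrt{2^jk})$. We allow each level its worst-case time. Summing over levels and using (H3), Steps 3 and 4 fit into the first
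$$K=O(\Lambda^2k)$$
slots of a cycle. We require $T\ge K$.

By (H2), a leader is within distance $8\Lambda k$ of all of its cluster, so the set-up reaches far enough. Flooding one distance at a time takes $S=O((\Lambda k)^3)$ slots. All our parameters are at most $\mu^{-O(1)}$, so a change in weight, which is at most $U+1$, fits in a word.

All nodes are in control mode during the set-up. In the *framed version*, they are also in control mode for the first $K$ slots of every cycle. In the *interleaved version*, a node enters control mode during a cycle only in the windows of links within distance $\rho$ of it.

## 5. ANALYSIS

Our upper bounds follow from two propositions. The first, proved in Appendix A, supplies the hierarchies.

**Proposition 1.** *A network with a grid backbone has a thin $k$-hierarchy of quality $O(1)$. Every network of quadratic growth has a $k$-hierarchy of quality $O(\log^3k)$.*

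The second rests on the following lemma. Let $W(X)$ be the total weight of the links $e$ for which $N(e)$ meets $X$.

**Lemma 1.** *Let $s$ be the snapshot of a cycle and $x$ the actions computed in it. Then*
$$\mathrm{OPT}_w(s)-F(s,x)\;\le\;W(D_J)+2\sum_{i<J}(J-i)\sum_{C\in\mathcal P_i\text{ late}}W(\partial C).$$

A late cluster is thus charged only for its boundary, however many of its states are unreported. This is what allows arbitrary correlation between channels.

**Proposition 2.** *The framed version has overhead $O(K/T+\mu)$. On a thin hierarchy of quality $O(1)$, the interleaved version has overhead $O(1/T+\mu k)$. If $h$ denotes the relevant bound, the algorithm has loss*
$$O(h+\Lambda/k+\Lambda\mu T).$$
*At the corresponding arrival rates, the long-run average of $E|q_t|/|E|$ is at most $(\tau+1)\mu^{-O(1)}$.*

Lemma 1 and Proposition 2 are proved in Appendix B. Choosing the parameters gives the first main result.

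**Theorem 1.** *In the model of Section 3:*

*(a) If $G$ has a grid backbone and $\mu\le h\le\mu^{1/2}$, there is a protocol with overhead $O(h)$ and loss $O(\mu/h)$. In particular, loss $O(\mu^{1/2})$ is attainable.*

*(b) If $G$ has a grid backbone and $\mu\le h\le\mu^{1/3}$, there is a framed protocol with overhead $O(h)$ and loss $O(\sqrt{\mu/h})$. In particular, loss $O(\mu^{1/3})$ is attainable.*

*(c) On any $G$ of quadratic growth, there is a framed protocol with loss $\mu^{1/3}\log^{O(1)}(1/\mu)$.*

*These protocols use no arrival statistics, and no channel statistic other than $\mu$.*

**Proof:** For (a), take $k=\Theta(h/\mu)$ and $T=\max\{K,\lceil1/h\rceil\}$. Since $h^2\le\mu$, we have $T=\Theta(1/h)$, and the loss is $O(h+\mu/h)=O(\mu/h)$.

For (b), take $k=\Theta(\sqrt{h/\mu})$ and $T=\lceil K/h\rceil$. The loss is $O(h+\sqrt{\mu/h})=O(\sqrt{\mu/h})$.

For (c), make the choice of (b) with $h=\mu^{1/3}$. The loss is $O(\Lambda^3\mu^{1/3})$. ■

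## 6. LOWER BOUNDS

Both tradeoffs in Theorem 1 are tight, already in the interference model of [1]. In the networks of this section, $\rho=1$ and $g$ is an absolute constant.

**Theorem 2.** *For every small $\mu$ there is a network with a grid backbone and primary interference, whose links are either always ON or independent symmetric ON/OFF chains, on which the following hold even with words of unlimited size.*

*(a) Every protocol has loss $\Omega(\mu^{1/2})$. This remains true if nodes can exchange words in every slot without losing any service.*

*(b) For $\mu\le h\le1$, every protocol with overhead $h$ has loss $\Omega(\mu/h)$.*

*(c) For $\mu\le h\le1$, every framed protocol with overhead $h$ has loss $\Omega(\sqrt{\mu/h})$. Every framed protocol has loss $\Omega(\mu^{1/3})$.*

The traffic in this network runs along a chain of triangles, where a change in one link alters the parity of the matching far away. The proof is in Appendix C.

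The backbone cannot be dropped from Theorem 1(a).

**Theorem 3.** *For every small $\mu$ there is a tree network of quadratic growth, with $B=O(\log(1/\mu))$ and correlated channels, on which every protocol with words of $O(\log^2(1/\mu))$ bits has loss $\Omega(\mu^{1/3}/\log^2(1/\mu))$. This remains true if each node sees the service of its own links immediately and for free.*

The obstacle here is the number of control bits. Two halves of the network must agree on a frequency, the best choice depends on nearly all their channel states, and the single link joining them is also needed for data. The proof is in Appendix D.

## 7. CONCLUSION AND DISCUSSION

In two-dimensional networks with static control links, distributed scheduling has a worst-case price set by the speed of the channels and independent of network size. With a grid backbone, the price is of order $\mu^{1/3}$ for network-wide control phases and $\mu^{1/2}$ in general. In the protocol attaining $\mu^{1/2}$, a node spends an expected $O(1)$ slots per cycle on control, whatever the value of $k$. The algorithms of [1] also use a constant number of transmissions per node. Interleaving turns that kind of saving into throughput.

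The results have limits. They concern orders of magnitude in the worst case, and a particular network may lose less. Computation is not charged: a leader's problem has size independent of the network, but under general interference it may take time exponential in that size. Motion is covered only insofar as it changes data rates without breaking control links. We have not determined the loss on graphs of faster growth, or whether bottlenecks rule out the square-root law under primary interference.

# APPENDIX

## A. PROPOSITION 1

**Proof for networks with a grid backbone:**

Index the cells by $\{0,\dots,n-1\}^2$ and choose one node of each cell as its hub.

If $k\le n$, let $2^J=k$ and draw a shift $\sigma$ uniformly from $\{0,\dots,k-1\}^2$. If $k>n$, let $2^J$ be the least power of two that is at least $2n$, and draw $\sigma$ uniformly from $\{1-2^{J-1},\dots,0\}^2$. In both cases $2^J\le4\min\{k,n\}$, and $\sigma$ is uniform modulo $2^j$ for $j<J$.

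For $j\ge1$, tile $\mathbb Z^2$ by squares of side $2^j$, with one lower-left corner at $\sigma$. The nodes in each square, if there are any, form a cluster.

A node of $D_j$ is within $2\rho$ cells of a side of its square. When $k>n$, the whole network is one top-level cluster and $D_J$ is empty. This gives (H1), and (H3) with $n_j=O(2^j)$. Clusters have $O(4^j)$ nodes and $O(1)$ children.

Let $\phi$ fold $\mathbb Z^2$ onto the array by repeated reflection in its sides. This map fixes the array and does not increase distances. Each cell has $O(1)$ preimages within distance $4n$ of the array. The leader of a square is the hub of the cell to which $\phi$ sends its lower-left corner.

At level 1, join the leader to the nodes of its cluster by a shortest-path tree, of size $O(1)$. At level $j\ge2$, join the lower-left corners of the four quarters by three axis-parallel segments of length $2^{j-1}$. Apply $\phi$, replace each move by a path of at most $g$ hops between hubs, and take a spanning tree of the union. This tree has size $O(2^j)$.

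Segments of different squares are disjoint, so a node lies on $O(1)$ trees per level. Every segment lies on a line where one coordinate is congruent to that of $\sigma$ modulo $2^{j-1}$. A given node can be on a tree only if one of $O(1)$ fixed points lies on such a line, which has probability $O(2^{-j})$. This proves (H2) and thinness. ■

**Proof for networks of quadratic growth:**

Let $2^J=k$. To *split* a connected induced subgraph $H$ at scale $j\le J$, give each node $u$ an independent exponential variable $\delta_u$ of mean $2^j$. Each $v$ joins the center $u$ that maximizes $\delta_u-d_H(u,v)$.

We use two facts from [21]. Each part contains a shortest path from each of its nodes to its center. Also, at a given $v$, the two largest values differ by at most $z$ with probability at most $z2^{-j}$.

Dissolve into single nodes every part whose center has $\delta_u>6\cdot2^j\ln k$. A node $v$ joins $u$ only if $\delta_u\ge d_H(u,v)$. Hence the remaining parts have radius at most $6\cdot2^j\ln k$, and $v$ lies in a dissolved part with probability at most
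$$\sum_u e^{-\max\{6\ln k,\;2^{-j}d_H(u,v)\}}\le k^{-3}\sum_ue^{-2^{-j-1}d_H(u,v)}=O(k^{-3}4^j)=O(2^{-j}).$$

Call $v$ *exposed* if its ball of radius $2\rho$ in $H$ is not inside one part. This requires that its part is dissolved or that the gap at $v$ is at most $4\rho$. So it has probability at most $c2^{-j}$, for a constant $c$.

Obtain $\mathcal P_J$ by splitting $G$ at scale $J$. For $j=J-1,\dots,1$, split each $C\in\mathcal P_{j+1}$ at scale $j$, conditioned on at most $2c2^{-j}|C|$ nodes being exposed. By Markov's inequality, the conditioning at most doubles any probability. When a level-1 cluster is divided into single nodes, count all its nodes as exposed. Use centers as leaders, with shortest-path trees inside the clusters. Trees of one level are then disjoint.

A cluster $C\in\mathcal P_j$ has $O(4^j\log^2k)$ nodes, and its division exposes $O(2^j\log^2k)$ of them. Since $C$ is connected, either it has one child or every child contains an exposed node. This gives (H2).

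Every node of $D_J$ is exposed in the first split, and every node of $(C\cap D_{j-1})\setminus\partial C$ is exposed in the division of $C$. Hence $P[v\in D_j]\le\sum_{i\ge j}2c2^{-i}$ for $j\ge1$, which gives (H1).

Finally, each node of $(C\cap D_{j-1})\setminus D_J$ is exposed in the division of $C$ or of an ancestor. So we may take $n_j=O(k\log^2k)$, and (H3) holds with $\Lambda=O(\log^3k)$. ■

## B. PROPOSITION 2 AND RELATED LEMMAS

Let $\chi(X)$ be the total number of state changes at nodes of $X$ during an epoch. We first derive the proposition from the following lemma, and then prove Lemmas 1 and 2.

**Lemma 2.** *In each epoch there are variables $Z_e\ge0$, determined by the hierarchy and the channel states alone, such that*
$$\sum_{t\in\text{epoch}}\big(\mathrm{OPT}_w(s_t)-w\cdot r_t\big)\le\sum_ew_eZ_e .$$
*Suppose the states are independent of the hierarchy and $E\chi(\{v\})\le3\mu U$ for all $v$. Then each node spends an expected $O(hU)$ slots in control mode, and $EZ_e\le\delta U$ with $\delta=O(h+\Lambda/k+\Lambda\mu T)$.*

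**Proof of Proposition 2:**

The overhead bounds follow from Lemma 2 and stationarity. For the loss, we may assume $\delta\le1$. Fix $a\in\mathcal C$ and arrival rates $\lambda=(a-\epsilon\mathbf1)_+$.

Group epochs into blocks of $L$ slots, where $L$ is the least multiple of $U$ that is at least $(\tau+U)/\mu$. Condition on the history at the start of a block, and let $q$ be the queue vector then. A link with $\lambda_e=0$ has an empty queue, so
$$q\cdot\lambda\le q\cdot a-\epsilon|q| .$$

Consider the epochs that begin at least $\tau$ slots into the block. They cover at least $(1-\mu)L$ slots. In them, the coupling that defines $\tau$ shows that each node's state changes with probability at most $3\mu$ per slot. Because each rate depends on $O(1)$ states, the coupling also gives
$$E\,\mathrm{OPT}_q(s_t)\ge q\cdot a-O(\mu)|q| .$$

The weights of each such epoch satisfy $|w_e-q(e)|\le L+1$. Replacing $w$ by $q$ on the left side of Lemma 2 costs $O(|E|L)$ per slot. On the right side, bound $w_e$ by $q(e)+L+1$ before taking expectations. This gives
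$$E\sum_{t\in\text{block}}q\cdot r_t\ge L\,q\cdot a-(\delta+c\mu)L|q|-O(|E|L^2)$$
for a constant $c$.

The queue vector $q'$ at the end of the block satisfies $q'\le(q-\sum_tr_t)_++\sum_tA_t$. Squaring, and taking $\epsilon=\delta+(c+1)\mu$, we get
$$E\|q'\|_2^2-\|q\|_2^2\le O(|E|L^2)-2\mu L|q| .$$
Summing over blocks shows that the average of $E|q|$ at block starts is $O(|E|L/\mu)$. A queue changes by at most $L$ within a block, so the same bound holds over all slots. Since $L\le(\tau+1)\mu^{-O(1)}$, the proposition follows. ■

**Proof of Lemma 1:**

Let
$$\Psi_j=\max\{F(s,x'):x'=x\text{ on }D_j\}.$$
Then $\Psi_0=F(s,x)$. Overwriting an optimal schedule on $D_J$ shows that $\Psi_J\ge\mathrm{OPT}_w(s)-W(D_J)$. It remains to bound the differences $\Psi_j-\Psi_{j-1}$.

For $C\in\mathcal P_j$, let $y$ range over the assignments of actions on $C\cap D_{j-1}$ that agree with $x$ on $\partial C$. Let $H_C(s,y)$ be the maximum of $F_C(s,\cdot)$ given $y$. Let $y_C$ be the assignment chosen by the leader, so that $y_C$ maximizes $H_C(\hat s,\cdot)$.

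If $N(e)$ is not inside one cluster of level $j$, then $N(e)\subseteq D_j$, since $N(e)$ has diameter at most $2\rho$. Such links contribute equally to $\Psi_j$ and $\Psi_{j-1}$. Therefore
$$\Psi_j-\Psi_{j-1}=\sum_{C\in\mathcal P_j}\Big(\max_yH_C(s,y)-H_C(s,y_C)\Big).\tag{1}$$

Fix $C$, and let $C_1,\dots,C_m$ be the maximal late clusters among its descendants of level below $j$. They are disjoint, and $\hat s=s$ on the rest of $C$. Put $\omega=\sum_lW(\partial C_l)$.

Delete from $F_C$ every link for which $N(e)$ meets some $\partial C_l$. Whatever the states and actions, this lowers $F_C$ by an amount in $[0,\omega]$. The remaining links are of two kinds.

- *$N(e)$ lies inside some $C_l\setminus\partial C_l$.* Since $C_l\cap D_{j-1}\subseteq\partial C_l$, these links involve no action fixed by $y$. They also share no action with links of the second kind. Their maximum contribution is therefore independent of $y$.
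- *$N(e)$ avoids every $C_l$.* These links have the same rates under $s$ and $\hat s$. Call their maximum contribution $H_0(y)$.

It follows that there are numbers $b$ and $\hat b$ such that, for all $y$,
$$H_C(s,y)-H_0(y)\in[b,b+\omega],\qquad H_C(\hat s,y)-H_0(y)\in[\hat b,\hat b+\omega].$$
So $y_C$ maximizes $H_0$ to within $\omega$, and maximizes $H_C(s,\cdot)$ to within $2\omega$.

Now sum (1) over $j$. A late cluster of level $i$ is counted at most once for each of its $J-i$ ancestors, which proves the lemma. ■

**Proof of Lemma 2:**

The successive values of a table entry form a subsequence of the states of the corresponding node. Each reported entry changes the parent's table. So during an epoch the leader of $C$ reports at most $\chi(C)$ entries, and $C$ is late in at most $\chi(C)/\kappa(C)$ cycles. Likewise, the children of $C$ together report at most $\chi(C)$ entries.

We first bound the time spent in control mode, which does not depend on $w$. The set-up takes at most $\mu U$ slots, so the bound for the framed version is immediate.

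In the interleaved version, a node is affected at level $j$ only if it is within distance $O(1)$ of a tree of that level. By thinness this has probability $O(2^{-j})$, and $O(1)$ trees are involved. The tree of $C$ costs the node $O(1+2^j/\log k)$ slots per cycle, and a further $O(\chi(C))$ slots per epoch for reports. Given the hierarchy, $E\chi(C)=O(\mu U4^j)$. The expected total is therefore
$$\sum_{j=1}^JO(2^{-j})\left[\frac UT\Big(1+\frac{2^j}{\log k}\Big)+\mu U4^j\right]=O\Big(\frac UT+\mu kU\Big).$$

Next we account for lost service. We write off the set-up and the first cycle. A later slot $t$ uses actions $x$ computed from the previous cycle's snapshot $s$. For any actions, replacing $s$ by $s_t$ changes $F$ by at most the weight of the links for which $N(e)$ has seen a state change since the snapshot. We apply this twice, to $\mathrm{OPT}_w$ and to $F(\cdot,x)$. One state change affects at most $2T$ slots in this way.

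Let $Y_e$ be the number of slots in which some node of $N(e)$ is in control mode. By Lemma 1, the claimed inequality holds with
$$\begin{aligned}Z_e={}&S+T+Y_e+4T\chi(N(e))+U\,\mathbf 1[N(e)\cap D_J\ne\emptyset]\\&+2T\sum_{i<J}(J-i)\sum_{\substack{C\in\mathcal P_i\\ \partial C\cap N(e)\neq\emptyset}}\frac{\chi(C)}{\kappa(C)} .\end{aligned}$$

The first line has expectation $O(h+\mu T+\Lambda/k)\,U$. For the second, given the hierarchy,
$$E\chi(C)/\kappa(C)\le3\mu U\sqrt{8^i/k}.$$
By (H1), the inner sum has an expected $O(\Lambda2^{-i})$ terms. So the second line has expectation
$$O(\Lambda\mu TU)\sum_{i<J}(J-i)\sqrt{2^i/k}=O(\Lambda\mu TU),$$
because $2^J\le4k$. ■

## C. THEOREM 2 AND RELATED LEMMAS

Both lower bounds use the following consequence of stability. If a protocol stabilizes $(a-\epsilon\mathbf1)_+$, then $E|q_{t_m}|/t_m\to0$ along some sequence $t_m\to\infty$. Hence
$$\liminf_{m\to\infty}\frac1{t_m}\sum_{t<t_m}Er_t(e)\ge a_e-\epsilon\qquad\text{for every }e.\tag{2}$$

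**The network.** Take an $n\times n$ array with $n\ge\mu^{-2}$. Cell $i$ of the bottom row contains a triangle $\alpha_i\beta_i\gamma_i$ and a pendant link $\beta_i\zeta_i$. The link $\gamma_i\alpha_{i+1}$, owned by $\gamma_i$, joins consecutive cells. These links, at most $5n$ in number, form the *chain*.

Every other cell contains one node. These nodes form a square grid, joined vertically to the $\alpha_i$, and their links carry no traffic.

The pendant link of cell $i$ is ON when the state $X_i(t)\in\{0,1\}$ of $\beta_i$ is 1. The $X_i$ start uniform and flip independently with probability $\mu$ per slot. All other links are always ON. A link has rate 1 if it is ON and its ends name each other, and rate 0 otherwise.

Call a chain node *live* unless it is a $\zeta_i$ with $X_i=0$. On average $3.5n$ nodes are live. A *defect* is a live node not covered by a served chain link.

After all ON pendant links are matched, the remaining live nodes lie on one path, so some matching leaves at most one defect. Let $a\in\mathcal C$ be the mean service vector of this rule. By (2), a protocol with loss $\epsilon$ has on average at most
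$$1+10n\epsilon+o(1)\tag{3}$$
defects per slot over the horizons $t_m$.

We give the protocol more power than the model does: at the end of a slot, a node in control mode learns everything known to the nodes within two hops.

Consider an interval of $3\ell$ cells of the chain, a time $t$, and the window of $D$ slots ending at $t$. Let $Q$ be the union of the sets $N(e)$ over the chain links leaving the interval. There are at most two such links, so $|Q|\le8$. Also, $Q$ is at least $\ell$ hops from the middle $\ell$ cells. Let $\mathcal F$ be generated by all the randomness except the flips in the middle cells during the window.

**Lemma 3.** *Suppose $\ell D\ge1/\mu$. Let $\mathcal E\in\mathcal F$ be an event on which the modes and actions of $Q$ at time $t$ are determined by $\mathcal F$. Then the interval contains a defect at time $t$ with probability at least $0.4\,P[\mathcal E]$.*

**Proof of Lemma 3:**

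Let $Y$ be the number of served chain links leaving the interval. The number of defects in the interval is congruent modulo 2 to
$$9\ell+\sum_iX_i(t)+Y,$$
where the sum is over its cells. On $\mathcal E$, this is an $\mathcal F$-measurable quantity plus the parity of $\ell D$ flip indicators that are independent of $\mathcal F$. That parity is odd with probability $\frac12\big(1-(1-2\mu)^{\ell D}\big)\in[0.4,0.5]$. So the number of defects is odd with conditional probability at least $0.4$. ■

**Proof of Theorem 2:**

Divide the chain into $\lfloor n/(3\ell)\rfloor$ disjoint intervals. Suppose that $\ell=O(1/\mu)$, and that Lemma 3 applies to each interval with $P[\mathcal E]\ge1/2$ in long-run average over $t$. Then (3) gives $0.2\lfloor n/(3\ell)\rfloor\le1+10n\epsilon$, so
$$\epsilon=\Omega(1/\ell).$$
It remains to choose $D$, $\ell$ and $\mathcal E$.

*(a)* Let $D=\lceil\mu^{-1/2}\rceil$ and $\ell=3D$. Information travels at most $2D<\ell$ hops during the window, even if every node learns in every slot. So $\mathcal E$ can be the sure event.

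*(b)* By (a) we may assume $h\le1/16$. Let $D=\lfloor1/(16h)\rfloor$ and $\ell=\lceil1/(\mu D)\rceil=O(h/\mu)$. Let $\mathcal E$ be the event that no node of $Q$ is in control mode during the window.

Until a node of $Q$ has spent a slot of the window in control mode, all that it knows is determined by $\mathcal F$. In particular, so is its decision to enter control mode. Hence $\mathcal E\in\mathcal F$, and $\mathcal E$ satisfies the hypothesis of Lemma 3. Its long-run average probability is at least $1-8hD\ge1/2$.

*(c)* Let $D=\lceil(h\mu)^{-1/2}\rceil$ and $\ell=\lceil7hD\rceil=O(\sqrt{h/\mu})$. For at least two thirds of the times $t$, the window contains at most $3hD$ control slots. Information then travels at most $6hD<\ell$ hops, so $\mathcal E$ can be the sure event at these times. This gives $\epsilon=\Omega(\sqrt{\mu/h})$.

Finally, let $h_0$ be the exact fraction of control slots of a framed protocol. If $h_0\le\mu^{1/3}$, apply the last bound with $h=\mu^{1/3}$. Otherwise, note that every live node is a defect in a control slot. Then (3) gives $3.5nh_0\le1+10n\epsilon$, and again $\epsilon=\Omega(\mu^{1/3})$. ■

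## D. THEOREM 3 AND RELATED LEMMAS

Let $R$ be a power of two with $R=\Theta(\mu^{-1/3})$, and let $n=R^2$. In a rooted tree, let $V_u$ be the set consisting of $u$ and its descendants.

**Lemma 4.** *The $R\times R$ grid has a spanning tree, rooted at a corner, with*
$$\sum_{u\ne\mathrm{root}}\sqrt{|V_u|}\le\tfrac32R^2\log_2R .$$

**Proof of Lemma 4:**

We build trees rooted at the lower-left corner and containing the bottom row and left column. For side $2m$, take four trees of side $m$. Join the root of the lower-right tree to its left neighbor, and the roots of the two upper trees to their lower neighbors.

Only $3m$ terms of the sum are new or changed, and each is at most $2m$. The sum $\Sigma$ thus satisfies $\Sigma(2m)\le4\Sigma(m)+6m^2$ and $\Sigma(1)=0$, which gives the claim. ■

**Lemma 5.** *There are a constant $c>0$ and, for large $n$, a distribution $\nu$ on pairs $(y,y')$ of intersecting subsets of $\{1,\dots,n\}$ with the following property. If Alice holds $y$, Bob holds $y'$, and they exchange at most $cn$ bits, then Alice names a common element with probability less than $1/4$, even with public randomness.*

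**Proof of Lemma 5:**

Suppose not. By the minimax theorem, some public-coin protocol with $cn$ bits succeeds with probability at least $1/4$ on every intersecting pair. Run it four times and verify each answer. This decides whether two sets intersect, with error below $1/3$, using $4cn+O(\log n)$ bits. That task requires $\Omega(n)$ bits [24], a contradiction for small $c$. ■

**The network.** Take two copies of the tree of Lemma 4, and join their roots by a link called the *bridge*. Attach a leaf to each tree node by an *access link*, owned by the tree node. The result has quadratic growth.

The action of a tree node is a frequency in $\{1,\dots,n\}$. A tree link or the bridge has rate 1 if its ends choose the same frequency, and rate 0 otherwise.

An *instance* consists of $(y,y')\sim\nu$ and independent uniform signs $\sigma_1,\dots,\sigma_n$. In each slot the instance is redrawn with probability $\mu$. Put
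$$f(i)=\sigma_i\mathbf1[i\in y],\qquad f'(i)=\sigma_i\mathbf1[i\in y'].$$

Let $H$ be an $n\times n$ Hadamard matrix, with rows indexed by the nodes of a tree, and let $M=\sqrt{8\ln n}$. Node $v$ of the first tree has state
$$\xi_v=\frac1R\sum_iH_{vi}f(i),\qquad\text{so that}\qquad\sum_v\xi_vH_{vi}=Rf(i).$$
At frequency $i$, its access link has rate $\frac12+\xi_vH_{vi}/(2M)$, truncated to $[0,1]$. The second tree is defined in the same way from $f'$. States and actions take $O(\log R)$ bits.

Call an instance *good* if, in both trees, $|\xi_v|\le M$ for all $v$ and
$$\Big|\sum_{v\in V_u}\xi_vH_{vi}\Big|\le M\sqrt{|V_u|}\qquad\text{for all }u,i .$$
The matrix $H/R$ is orthogonal. So, given $(y,y')$, this sum is a combination of the signs whose squared coefficients total at most $|V_u|$. The same holds for $\xi_v$ with total at most 1. By Hoeffding's inequality and a union bound over at most $4n^2$ events, an instance is good with probability at least $1-8/n^2$.

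Give weight $2M$ to each access link, $2M\sqrt{|V_u|}$ to the link from $u$ to its parent, and $5R$ to the bridge. By Lemma 4, the total weight is
$$|w|=O(R^2\log^{3/2}R).$$
Let $W_0$ be $2nM$ plus the total weight of the tree links and the bridge.

**Lemma 6.** *Suppose the instance is good and the roots use frequencies $i$ and $i'$, where nodes in control mode are assigned arbitrary frequencies. Then*
$$w\cdot r_t\le W_0+R\big(f(i)+f'(i')\big)-5R\cdot\mathbf1[\text{the bridge is not served}].$$
*Equality holds if all nodes are in data mode and use one frequency.*

**Proof of Lemma 6:**

Control mode only removes service. The access links of the first tree therefore contribute at most $nM+\sum_v\xi_vH_{v,x(v)}$. Let $p(u)$ be the parent of $u$. Telescoping along paths to the root gives
$$\sum_v\xi_vH_{v,x(v)}=Rf(i)+\sum_{u\ne\mathrm{root}}\ \sum_{v\in V_u}\xi_v\big(H_{v,x(u)}-H_{v,x(p(u))}\big).$$

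The term of $u$ vanishes if $x(u)=x(p(u))$. Otherwise it is at most $2M\sqrt{|V_u|}$, which is the weight lost on the link from $u$ to $p(u)$. Adding the second tree and the bridge proves the inequality. With a single frequency all these terms vanish and no link is lost, so equality holds. ■

**Proof of Theorem 3:**

Let the *reference rule* put all nodes on a frequency attaining $f^*=\max_i(f(i)+f'(i))$. Let $a\in\mathcal C$ be its mean service vector, which equals 1 on the bridge. Since $y$ and $y'$ intersect, $P[f^*=2]\ge1/2$.

Suppose a protocol has loss $\epsilon>0$. If $\epsilon>R/(400|w|)$ we are done, so assume otherwise. Let $D=\lceil4/\mu\rceil$, and choose $t$ uniformly from $\{D,\dots,t_m-1\}$ for a large $m$. Let $\Gamma$ be the weighted service of the reference rule at time $t$, minus that of the protocol. By (2):

- $E\Gamma\le2\epsilon|w|\le R/200$;
- among the $D$ slots ending at $t$, the bridge is unserved in at most $2\epsilon D$ in expectation.

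On a good instance, Lemma 6 gives $\Gamma\ge0$. If moreover $f^*=2$, it gives $\Gamma\ge R$ unless the bridge is served on a frequency in $y\cap y'$. Bad instances contribute at least $-8|w|/n^2=-o(1)$ to $E\Gamma$. It follows that, with probability at least $0.48$, the first root uses a frequency in $y\cap y'$ at time $t$.

We now build a protocol for Alice and Bob. Their input serves as the pair $(y,y')$ of the last redraw up to time $t$. Everything else is public: $t$, the redraw times, earlier instances, the signs, the arrivals and the protocol's randomness. Both players thus know the entire history before that redraw. From then on, Alice simulates the first side of the bridge and Bob the second. They give up if the redraw is not among the last $D$ slots, which has probability below $0.02$.

Call a slot *regular* if both roots are in data mode on the same frequency. A player who knows that a slot is regular can simulate it alone, including the service of every link owned on that side. In an irregular slot the bridge is not served.

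Each player simulates up to time $t$ on the assumption that all remaining slots are regular. Each records the root's frequency in every slot, using a symbol special to that player for control mode. The first position at which the two strings differ is the first irregular slot.

They find this position, or learn that there is none, by binary search with public-coin equality tests on prefixes. This takes $O(\log^2D)$ bits and errs with probability at most $D^{-2}$. They then exchange the modes, frequencies and words of the $O(1)$ nodes within two hops of the bridge, simulate that slot, and repeat.

They give up if there are more than $40\epsilon D$ irregular slots, which has probability at most $0.05$. Otherwise Alice outputs her root's frequency at time $t$.

She succeeds with probability at least $0.48-0.02-0.05-O(1/D)>1/4$. By Lemma 5,
$$(40\epsilon D+1)\cdot O\big(\log^2(1/\mu)\big)\ge cn .$$
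Since $D=\Theta(1/\mu)$ and $n=\Theta(\mu^{-2/3})$, this gives $\epsilon=\Omega(\mu^{1/3}/\log^2(1/\mu))$. ■

## E. REFERENCES

[1] S. Sanghavi, L. Bui and R. Srikant. Distributed link scheduling with constant overhead. arXiv:cs/0611064, 2006; *ACM SIGMETRICS*, 2007.

[2] L. Tassiulas and A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Trans. Automatic Control*, 1992.

[3] M. Neely, E. Modiano and C. Rohrs. Dynamic power allocation and routing for time-varying wireless networks. *IEEE JSAC*, 2005.

[4] L. Tassiulas. Linear complexity algorithms for maximum throughput in radio networks and input queued switches. *IEEE INFOCOM*, 1998.

[5] Y. Yi, A. Proutière and M. Chiang. Complexity in wireless scheduling: impact and tradeoffs. *ACM MobiHoc*, 2008.

[6] L. Jiang and J. Walrand. A distributed CSMA algorithm for throughput and utility maximization in wireless networks. *IEEE/ACM Trans. Networking*, 2010.

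[7] J. Ni, B. Tan and R. Srikant. Q-CSMA: queue-length-based CSMA/CA algorithms for achieving maximum throughput and low delay in wireless networks. *IEEE/ACM Trans. Networking*, 2012.

[8] S.-Y. Yun, J. Shin and Y. Yi. CSMA over time-varying channels: optimality, uniqueness and limited backoff rate. *ACM MobiHoc*, 2013.

[9] C. Joo, X. Lin, J. Ryu and N. Shroff. Distributed greedy approximation to maximum weighted independent set for scheduling with fading channels. *IEEE/ACM Trans. Networking*, 2016.

[10] L. Ying and S. Shakkottai. On throughput optimality with delayed network-state information. *IEEE Trans. Information Theory*, 2011.

[11] M. Johnston and E. Modiano. Controller placement in wireless networks with delayed CSI. *IEEE/ACM Trans. Networking*, 2017.

[12] Y. Lin, J. Gan, G. Qu, Y. Kanoria and A. Wierman. Decentralized online convex optimization in networked systems. arXiv:2207.05950, 2022.

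[13] R. Gallager. Basic limits on protocol information in data communication networks. *IEEE Trans. Information Theory*, 1976.

[14] J. Andrews et al. Rethinking information theory for mobile ad hoc networks. *IEEE Communications Magazine*, 2008.

[15] J. Ren, S. Torabi and J. M. Walsh. A framework for rate efficient control of distributed discrete systems. arXiv:1704.08931, 2017.

[16] K. Jung and D. Shah. Low delay scheduling in wireless network. *IEEE ISIT*, 2007.

[17] S. Sarkar and S. Ray. Arbitrary throughput versus complexity tradeoffs in wireless networks using graph partitioning. *IEEE Trans. Automatic Control*, 2008.

[18] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM*, 1998.

[19] R. Lipton and R. Tarjan. Applications of a planar separator theorem. *SIAM J. Computing*, 1980.

[20] L. Kleinrock and F. Kamoun. Hierarchical routing for large networks: performance evaluation and optimization. *Computer Networks*, 1977.

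[21] G. Miller, R. Peng and S. C. Xu. Parallel graph decompositions using random shifts. *ACM SPAA*, 2013.

[22] N. Ailon and B. Chazelle. Approximate nearest neighbors and the fast Johnson–Lindenstrauss transform. *ACM STOC*, 2006.

[23] N. Linial. Locality in distributed graph algorithms. *SIAM J. Computing*, 1992.

[24] B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Mathematics*, 1992.
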